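\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\Large \textbf{On the universality of shallow neural networks with arbitrary discontinuous activation functions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} Shallow networks with inputs from a topological space are known to be universal when the activation function belongs to the Tauber-Wiener class. We characterize this class without assuming continuity or measurability. In particular, a locally bounded function belongs to it if and only if it is not a polynomial with respect to any bounded linear extension of the Riemann integral. We also give an explicit test in terms of upper and lower Darboux integrals, and prove that it describes exactly those pairs of semicontinuous bounds which force universality. As an application, we find which perturbations of the standard activation functions preserve universality.

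\bigskip

\textit{Mathematics Subject Classifications:} 41A30, 26A42, 40E05, 68T07

\smallskip

\textit{Keywords:} feedforward neural network, universal approximation theorem, Tauber-Wiener function, discontinuous activation function, Darboux integral, Tauberian theorem

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A feedforward neural network with one hidden layer forms linear combinations of the functions $\sigma(\mathbf{w}\cdot\mathbf{x}-\theta)$, where $\sigma:\mathbb{R}\to\mathbb{R}$ is a fixed \textit{activation function}. The first question about this model is for which $\sigma$ it can approximate all continuous functions uniformly on compact sets.

Ismailov \cite{Ism1} studied this question for inputs from an arbitrary topological space $X$. His networks (TFNNs) have the form
\begin{equation*}
\sum_{i=1}^{r}c_i\,\sigma(w_if_i(x)-\theta_i),\qquad c_i,w_i,\theta_i\in\mathbb{R}, \tag{1.1}
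\end{equation*}
where the $f_i$ belong to a fixed family $\mathcal{A}(X)\subset C(X)$. This family has the \textit{$D$-property} if the functions $v\circ f$, with $v\in C(\mathbb{R})$ and $f\in\mathcal{A}(X)$, span a dense subspace of $C(X)$ for uniform convergence on compact sets. Following Chen and Chen \cite{CC}, $\sigma$ is a \textit{Tauber-Wiener (TW) function} if linear combinations of the functions $\sigma(wt-\theta)$ approximate every continuous function uniformly on every compact interval. By \cite[Theorem 2.1]{Ism1}, if $\mathcal{A}(X)$ has the $D$-property and $\sigma$ is a TW function, then the networks (1.1) approximate every $g\in C(X)$ uniformly on each compact set.

In that theorem $\sigma$ is allowed to be discontinuous, but the hypothesis on $\sigma$ is itself an approximation statement. For continuous $\sigma$ it means that $\sigma$ is not a polynomial \cite{Leshno}. In general this description is false. If $\sigma$ is the indicator of a Cantor set of positive measure, every univariate network is constant on a dense open set. There are also less visible obstructions. We will find a function whose value at each $t$ is one of the numbers $\tanh t$, $\tanh t\pm\varepsilon$, and whose networks approximate no nonconstant continuous function.

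Our aim is to determine what takes the place of polynomials when nothing is assumed about $\sigma$. Polynomials are characterized by the vanishing of a finite difference of their indefinite integral. We show that a locally bounded $\sigma$ fails to be a TW function exactly when such a difference vanishes for \emph{some} bounded linear extension of the Riemann integral. An equivalent form of this criterion is valid for all functions $\sigma$ (Theorem 2.1).

The criterion leads to an explicit test. Let $\overline{\Sigma}$ and $\underline{\Sigma}$ be the upper and lower indefinite Darboux integrals of a locally bounded function $\sigma$, and put $G=\overline{\Sigma}-\underline{\Sigma}$. Then $\sigma$ is a TW function unless there are $n\geq2$ and $C$ such that
\begin{equation*}
\Big|\sum_{j=0}^{n}(-1)^{j}\binom{n}{j}\overline{\Sigma}(t+jh)\Big|\leq C\big(G(t+nh)-G(t)\big)\quad\text{for all }t\in\mathbb{R},\ h>0. \tag{1.2}
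\end{equation*}
Conversely, if (1.2) holds, then some function with the same upper and lower Darboux integrals is not a TW function, and such failure is generic (Theorems 2.2 and 2.3).

\textbf{Related literature:} Cybenko \cite{Cyb} proved universality for continuous sigmoidal functions. Hornik \cite{Hor1} proved it for continuous, bounded, nonconstant functions, and asked whether continuity can be dispensed with. Leshno, Lin, Pinkus and Schocken \cite{Leshno} showed that polynomials are the only exceptions among locally bounded functions whose discontinuities have a closure of measure zero. Hornik \cite{Hor2} obtained the same conclusion for locally Riemann integrable functions; see also Pinkus \cite{Pinkus}.

A second group of results uses the behavior of $\sigma$ at infinity. Jones \cite{Jones} and Chen, Chen and Liu \cite{CCL} proved that every bounded sigmoidal function is universal, however discontinuous it is. Mhaskar and Micchelli \cite{MM} treated sigmoidal functions of higher order. Recent theorems for abstract input spaces either assume the TW property \cite{Ism1,Ism2} or work with continuous activation functions \cite{BX}.

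Two of our tools have classical ancestors. Fact 2 below is a local, weighted relative of the Tauberian comparison theorems of Shapiro \cite{Sha} and of Boman and Shapiro \cite{BS}. Its proof uses a compactly supported reproducing formula of Calder\'{o}n type, as in Rychkov \cite{Ry}. The sets in Fact 3 refine the permanently positive sets which Rudin \cite{Rudin} used to construct invariant means.

\textbf{Comparison with other results:} The earlier characterizations concern the case $G=0$ of (1.2). We know of no previous characterization that allows discontinuities on a set of positive measure. The theorems on Riemann integrable functions and those on sigmoidal functions both follow from our test, and Corollary 2.2 gives the latter a necessary and sufficient form.

We stress the scope of the two criteria. Theorem 2.1 is necessary and sufficient for each individual function. The explicit test is sufficient for each locally bounded function, and it is the best test that depends only on Darboux integrals. It is not necessary for each individual function, because the discontinuities of different neurons may cancel. Theorem 2.3 shows that universality obtained by such cancellation is always unstable.

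\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

For a function $\sigma:\mathbb{R}\to\mathbb{R}$, let $\mathcal{N}(\sigma)$ be the space of \textit{networks}
\begin{equation*}
f(t)=c_0+\sum_{i=1}^{n}c_i\,\sigma(w_it-\theta_i).
\end{equation*}
The term $c_0$ adds nothing unless $\sigma\equiv0$, since zero weights are allowed. Let $\mathcal{R}(\sigma)$ be the set of those $g\in C[0,1]$ which are uniform limits of networks on $[0,1]$. The space $\mathcal{N}(\sigma)$ is invariant under affine changes of variable. Hence $\sigma$ is a TW function if and only if $\mathcal{R}(\sigma)=C[0,1]$.

We write $\mathcal{P}_k$ for the polynomials of degree at most $k$, $|E|$ for Lebesgue measure, and $\|\cdot\|$ for the supremum norm. The Banach space of all bounded functions on $[0,1]$ is denoted by $B[0,1]$. For any function $f$, put
\begin{equation*}
f^{\ast}(t)=\inf_{\delta>0}\ \sup_{|s-t|<\delta}f(s),\qquad
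f_{\ast}(t)=\sup_{\delta>0}\ \inf_{|s-t|<\delta}f(s),\qquad
\omega_f=f^{\ast}-f_{\ast}.
\end{equation*}
Then $f_\ast\leq f\leq f^\ast$, the function $f^\ast$ is upper semicontinuous, and $f_\ast$ is lower semicontinuous. On an interval where $f$ is bounded, the Lebesgue integrals of $f^\ast$ and $f_\ast$ are the upper and lower Darboux integrals of $f$.

For $k\geq1$ define a step function on $[0,1]$ by
\begin{equation*}
\psi_k(x)=(-1)^{k-j}\binom{k}{j}\quad\text{for }\ \frac{j}{k+1}\leq x<\frac{j+1}{k+1},\quad j=0,\dots,k,
\end{equation*}
and $\psi_k(1)=1$. If $u$ is integrable on $I=[a,a+(k+1)h]$, $h>0$, and $U$ is its indefinite integral, set
\begin{equation*}
\Delta_k(u,I)=\int_Iu(t)\,\psi_k\Big(\frac{t-a}{|I|}\Big)dt=\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{k+1}{j}U(a+jh).
\end{equation*}
We will often use the bound
\begin{equation*}
|\Delta_k(u,I)|\leq2^k\int_I|u|. \tag{2.1}
\end{equation*}
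A continuous function has vanishing differences of order $k+1$ exactly when it lies in $\mathcal{P}_k$. Therefore $\Delta_k(u,J)=0$ for all intervals $J\subset I$ if and only if $u$ agrees almost everywhere on $I$ with an element of $\mathcal{P}_{k-1}$.

A \textit{generalized integral} is a bounded linear functional $\mathcal{I}$ on $B[0,1]$ which equals the Riemann integral on Riemann integrable functions. We call a locally bounded function $\sigma$ an \textit{$\mathcal{I}$-polynomial of degree less than $k$} if
\begin{equation*}
\mathcal{I}\big(\psi_k(x)\,\sigma(wx-\theta)\big)=0\qquad\text{for all }w,\theta\in\mathbb{R}.
\end{equation*}
For locally Riemann integrable $\sigma$, this says that $\sigma$ is almost everywhere an ordinary polynomial of degree less than $k$.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $\sigma:\mathbb{R}\to\mathbb{R}$ be any function and let $k\geq1$. The following conditions are equivalent.}

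(a) \textit{$\mathcal{P}_k\not\subset\mathcal{R}(\sigma)$.}

(b) \textit{$\mathcal{R}(\sigma)\subset\mathcal{P}_{k-1}$.}

(c) \textit{There is a constant $C$ such that}
\begin{equation*}
|\Delta_k(f^{\ast},I)|\leq C\int_I\omega_f \tag{2.2}
\end{equation*}
\textit{for every $f\in\mathcal{N}(\sigma)$ and every compact interval $I$ on which $f$ is bounded.}

\noindent\textit{If $\sigma$ is locally bounded, they are also equivalent to the following.}

(d) \textit{$\sigma$ is an $\mathcal{I}$-polynomial of degree less than $k$ for some generalized integral $\mathcal{I}$.}

\noindent\textit{Thus $\sigma$ is a TW function if and only if} (c) \textit{fails for every $k$. A locally bounded $\sigma$ is a TW function if and only if it is not an $\mathcal{I}$-polynomial for any generalized integral $\mathcal{I}$.}

\bigskip

We need two facts. The first compares a functional on $B[0,1]$ with a measure.

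\medskip

\textit{Fact 1.} Let $\Lambda$ be a bounded linear functional on $B[0,1]$, and let $\mu$ be the signed Borel measure representing it on $C[0,1]$. There is a finite positive Borel measure $\lambda$ such that
\begin{equation*}
\Big|\Lambda F-\int\beta\,d\mu\Big|\leq\int(\beta-\alpha)\,d\lambda
\end{equation*}
whenever $\alpha\leq F\leq\beta$ are bounded, $\alpha$ is lower semicontinuous and $\beta$ is upper semicontinuous.

\medskip

To see this, write $\Lambda=\Lambda_+-\Lambda_-$ with positive functionals $\Lambda_\pm$, represented on $C[0,1]$ by measures $\mu_\pm$. The function $\beta$ is the limit of a decreasing sequence of continuous functions, and $\alpha$ is the limit of an increasing one. Hence
$\int\alpha\,d\mu_\pm\leq\Lambda_\pm F\leq\int\beta\,d\mu_\pm$,
and we may take $\lambda=\mu_++\mu_-$.

The second fact is the Tauberian step. It replaces the unknown measure $\mu$ by $\psi_k$, without enlarging the interval and without any regularity assumption on the weight $\rho$.

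\medskip

\textit{Fact 2.} Let $\mu$ be a signed measure on $[0,1]$ which annihilates the constants but not all of $\mathcal{P}_k$. Let $\lambda$ be a finite positive measure on $[0,1]$. Suppose that $u$ and $\rho\geq0$ are bounded Borel functions on $(0,1)$ and that
\begin{equation*}
\Big|\int u(\theta+hx)\,d\mu(x)\Big|\leq\int\rho(\theta+hx)\,d\lambda(x)\qquad(0<\theta<\theta+h<1). \tag{2.3}
\end{equation*}
Then $\big|\int_0^1u\psi_k\big|\leq C\int_0^1\rho$, where $C$ depends only on $\mu$, $\lambda$ and $k$.

\medskip

In the proof of this fact, $C$ denotes various constants depending only on $\mu,\lambda,k$. Let $m$ be the least integer with $\int x^md\mu\neq0$, so that $1\leq m\leq k$. Rescaling $\mu$ and $\lambda$, we may assume that $\int x^md\mu=m!$. Put
\begin{equation*}
v(y)=\int_{(y,1]}\frac{(x-y)^{m-1}}{(m-1)!}\,d\mu(x),\qquad
A_h\varphi(t)=\int_0^1\varphi(t-hy)v(y)\,dy.
\end{equation*}
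Then $\int_0^1v=1$. The operators $A_h$ commute with each other and with differentiation, and are uniformly bounded in the supremum norm. For smooth $\varphi$, Taylor's formula gives
\begin{equation*}
\int\varphi(t-hx)\,d\mu(x)=(-h)^m(A_h\varphi)^{(m)}(t).
\end{equation*}
Write $\ell(\varphi)=\int_0^1u\,\varphi^{(m)}$. Let $\varphi$ be smooth and supported in $[a,b]$, where $a>0$ and $b+h<1$. We integrate the function of $\theta$ on the left of (2.3) against $\varphi(\theta)$. Fubini's theorem yields
\begin{equation*}
|\ell(A_h\varphi)|\leq Ch^{-m}\|\varphi\|\int_a^{b+h}\rho. \tag{2.4}
\end{equation*}

We next remove $A_h$ from this estimate. Put $R_h=(1-A_h)^{m+1}$. Since $\|(1-A_h)\varphi\|\leq Ch\|\varphi'\|$, we have
\begin{equation*}
\|R_h\varphi\|\leq Ch^{m+1}\|\varphi^{(m+1)}\|. \tag{2.5}
\end{equation*}
Also, $1-R_h=A_hQ(A_h)$ for a fixed polynomial $Q$ of degree $m$. Each application of $A_h$ moves the right end of the support by at most $h$. So (2.4) gives
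\begin{equation*}
|\ell((1-R_h)\varphi)|\leq Ch^{-m}\|\varphi\|\int_a^{b+(m+1)h}\rho\qquad\text{if }b+(m+1)h<1. \tag{2.6}
\end{equation*}
Let $h_j=2^{-j}h$ and $T_j=R_{h_j}$. Because these operators commute,
\begin{equation*}
\varphi=(1-T_0)\varphi+\sum_{j=0}^{n-1}\big[(1-T_{j+1})T_j\varphi-(1-T_j)T_{j+1}\varphi\big]+T_n\varphi.
\end{equation*}
Assume that $b'=b+2(m+1)h<1$ and apply $\ell$ to this identity. By (2.5) and (2.6), the $j$-th bracket contributes at most $Ch_j\|\varphi^{(m+1)}\|\int_a^{b'}\rho$. Moreover $\ell(T_n\varphi)\to0$, by (2.5) applied to $\varphi^{(m)}$. Summing, we obtain
\begin{equation*}
|\ell(\varphi)|\leq C\big(h^{-m}\|\varphi\|+h\|\varphi^{(m+1)}\|\big)\int_a^{b+2(m+1)h}\rho. \tag{2.7}
\end{equation*}

It remains to pass from smooth functions to $\psi_k$. Let $W$ be the $m$-fold indefinite integral of $\psi_k$ starting at $0$. Since $\psi_k$ is orthogonal to $\mathcal{P}_{m-1}$, the derivatives of $W$ of orders $0,\dots,m-1$ vanish at both $0$ and $1$. Fix $W_0\in C_c^\infty(0,1)$ whose derivatives of these orders agree with those of $W$ at the points $j/(k+1)$, $1\leq j\leq k$. By (2.7) with a fixed small $h$, we have $|\ell(W_0)|\leq C\int_0^1\rho$.

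Let $J$ be one of the $k+1$ open intervals on which $\psi_k$ is constant, and let $\delta(t)$ be the distance from $t$ to the ends of $J$. The function $W_1=W-W_0$ is smooth on $\overline{J}$ and vanishes to order $m$ at both ends. Hence
\begin{equation*}
|W_1^{(j)}(t)|\leq C\delta(t)^{m-j}\qquad(t\in J,\ 0\leq j\leq m+1).
\end{equation*}
Take a standard dyadic partition of unity $(\chi_i)_{i\in\mathbb{Z}}$ on $J$. Thus, with $d_i=2^{-|i|-3}|J|$, the smooth function $\chi_i$ is supported in a closed interval $J_i\subset J$ on which $d_i\leq\delta\leq8d_i$, and $\|\chi_i^{(j)}\|\leq Cd_i^{-j}$ for $j\leq m+1$. The intervals $J_i'=J_i+[0,d_i/2]$ lie in $J$ and have bounded overlap. By the Leibniz rule,
\begin{equation*}
\|(\chi_iW_1)^{(j)}\|\leq Cd_i^{\,m-j}\qquad(0\leq j\leq m+1).
\end{equation*}
Therefore (2.7), with $h=d_i/(4m+4)$, gives $|\ell(\chi_iW_1)|\leq C\int_{J_i'}\rho$. The series $\sum_i(\chi_iW_1)^{(m)}$ converges boundedly on $J$ to $W_1^{(m)}$, so
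\begin{equation*}
\Big|\int_Ju\,W_1^{(m)}\Big|\leq C\int_J\rho.
\end{equation*}
Since $\psi_k=W_0^{(m)}+W_1^{(m)}$ almost everywhere, summation over $J$ proves Fact 2.

\bigskip

\textbf{Proof of Theorem 2.1.} Assume (a). By the Hahn-Banach theorem, some bounded linear functional $\Lambda$ on $B[0,1]$ vanishes on all networks that are bounded on $[0,1]$, but not on all of $\mathcal{P}_k$. Let $\mu$ and $\lambda$ be as in Fact 1. Note that $\mu$ annihilates the constants.

Let $f$ be a network bounded on $[0,1]$. For $0<\theta<\theta+h<1$, the function $F(x)=f(\theta+hx)$ is again such a network, so $\Lambda F=0$. By Fact 1, inequality (2.3) holds with $u=f^\ast$ and $\rho=\omega_f$. Fact 2 gives (2.2) for $I=[0,1]$, with $C$ independent of $f$. An affine change of variable gives it for every $I$. This proves (c).

Assume (c). Let $g\in C[0,1]$, and let $f$ be a network with $|g-f|\leq\varepsilon$ on $[0,1]$. Then $|g-f^\ast|\leq\varepsilon$ and $\omega_f\leq2\varepsilon$ on $(0,1)$. By (2.1) and (2.2),
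\begin{equation*}
|\Delta_k(g,J)|\leq(2^k+2C)\,\varepsilon|J|\qquad\text{for all intervals }J\subset[0,1]. \tag{2.8}
\end{equation*}
If $g\in\mathcal{R}(\sigma)$, then $\varepsilon$ is arbitrary and so $g\in\mathcal{P}_{k-1}$. This proves (b), which clearly implies (a).

Now let $\sigma$ be locally bounded and assume (c). Estimate (2.8) remains valid for Riemann integrable $g$, because the bounds on $g-f^\ast$ and $\omega_f$ hold at each interior point where $g$ is continuous, hence almost everywhere. So for all such $g$ and all networks $f$,
\begin{equation*}
\Big|\int_0^1g\psi_k\Big|\leq(2^k+2C)\sup_{[0,1]}|g-f|.
\end{equation*}
Thus $\Lambda(g-f)=\int_0^1g\psi_k$ is a well-defined bounded linear functional on a subspace of $B[0,1]$. Extend it to $B[0,1]$ and put $\mathcal{I}(F)=\Lambda(F/\psi_k)$. Since $\psi_k$ is a step function with $|\psi_k|\geq1$, this is a generalized integral. It satisfies $\mathcal{I}(\psi_kf)=\Lambda f=0$ for all networks $f$, which proves (d). Conversely, under (d) the functional $F\mapsto\mathcal{I}(\psi_kF)$ annihilates all networks but not $x^k$. This gives (a).

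The final assertions follow from the Weierstrass theorem. Theorem 2.1 is proved.

\bigskip

\textbf{Remark.} By the equivalence of (a) and (b), $\mathcal{R}(\sigma)$ is always either $C[0,1]$ or one of the spaces $\mathcal{P}_{k-1}$. To prove that $\sigma$ is a TW function, it is enough to refute (2.2), for each $k$, for the single network $f=\sigma$. If $\sigma$ is Riemann integrable on some interval, the right side of (2.2) vanishes on all its subintervals. So $\sigma$ is a TW function unless it is almost everywhere a polynomial there. This recovers the classical theorem of \cite{Leshno,Hor2}.

\bigskip

We now determine exactly how much the test with $f=\sigma$ detects. A \textit{band} is a pair of real functions $\alpha\leq\beta$ on $\mathbb{R}$, where $\alpha$ is lower semicontinuous and $\beta$ is upper semicontinuous. Both are then locally bounded. A function $\tau$ \textit{lies in the band} if $\alpha\leq\tau\leq\beta$. The \textit{order} of the band is the least $k\geq1$ for which there is a constant $C$ with
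\begin{equation*}
|\Delta_k(\beta,I)|\leq C\int_I(\beta-\alpha)\qquad\text{for all compact intervals }I. \tag{2.9}
\end{equation*}
If there is no such $k$, the order is infinite. By (2.1), the order does not change if $\beta$ on the left of (2.9) is replaced by any measurable function lying in the band. For the band $(\sigma_\ast,\sigma^\ast)$, condition (2.9) is (1.2) with $n=k+1$.

\bigskip

\textbf{Theorem 2.2.} \textit{All functions lying in a band $(\alpha,\beta)$ are TW functions if and only if the band has infinite order. If the order is a finite number $k$, then the following hold.}

(a) \textit{Every $\tau$ lying in the band satisfies $\mathcal{R}(\tau)\supset\mathcal{P}_{k-1}$.}

(b) \textit{For each $\delta>0$ there are disjoint Borel sets $S_+,S_-$ with $|S_+\cup S_-|<\delta$ such that $\mathcal{R}(\tau)=\mathcal{P}_{k-1}$ for every $\tau$ in the band which equals $\beta$ almost everywhere on $S_+$ and $\alpha$ almost everywhere on $S_-$.}

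(c) \textit{In the complete metric space of measurable functions lying in the band, with the topology of $L^1_{loc}(\mathbb{R})$, all $\tau$ outside a set of first category satisfy $\mathcal{R}(\tau)=\mathcal{P}_{k-1}$.}

\bigskip

The difficulty is to prevent cancellation between neurons for all of the uncountably many choices of weights and thresholds at once. This is done by the following fact.

\medskip

\textit{Fact 3.} Let $\mathcal{E}$ be a countable family of bounded measurable subsets of $\mathbb{R}$, and let $\delta>0$. There are disjoint Borel sets $S_+,S_-$ with $|S_+\cup S_-|<\delta$ and the following property. For any distinct nonconstant affine maps $a_1,\dots,a_n$ of $\mathbb{R}$, any $E_0,\dots,E_n\in\mathcal{E}$ and any signs $s_1,\dots,s_n$,
\begin{equation*}
\Big|E_0\cap\bigcap_{i=1}^na_i^{-1}(E_i)\Big|>0\quad\Longrightarrow\quad
\Big|E_0\cap\bigcap_{i=1}^na_i^{-1}(E_i\cap S_{s_i})\Big|>0.
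\end{equation*}

\medskip

We prove this by the Baire category theorem. Let $\mathcal{S}$ be the closed subset of $L^1(\mathbb{R})$ consisting of the functions with values in $\{-1,0,1\}$. We will take $S_\pm=\{b=\pm1\}$ for a Borel representative of a suitable $b\in\mathcal{S}$.

Fix $n$, the sets $E_i$ and the signs $s_i$. The tuples $a=(a_1,\dots,a_n)$ of distinct nonconstant affine maps form an open subset of $\mathbb{R}^{2n}$. Put
\begin{equation*}
e_a(x)=1_{E_0}(x)\prod_{i=1}^n1_{E_i}(a_ix),\qquad
\Phi(b,a)=\int e_a(x)\prod_{i=1}^n1_{\{b=s_i\}}(a_ix)\,dx.
\end{equation*}
The affine group acts continuously on $L^1(\mathbb{R})$. Hence $a\mapsto e_a$ is continuous into $L^1$, and $\Phi$ is jointly continuous. The open set $\{a:\int e_a>0\}$ is a countable union of compact sets $T$. For each of them the set
\begin{equation*}
O=\{b\in\mathcal{S}:\Phi(b,a)>0\text{ for all }a\in T\}
\end{equation*}
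is open. Altogether we obtain countably many sets $O$. It suffices to show that each is dense, for then their intersection contains a function $b$ with $\int|b|<\delta$.

Let $\gamma(t)=\exp(e^t)$. For every tuple $a$ and every nonzero $z\in\mathbb{Z}^n$, the real analytic function $\Gamma=\sum_iz_i\,\gamma\circ a_i$ is nonconstant. Indeed, after replacing $x$ by $-x$ if necessary, some $a_i$ with $z_i\neq0$ has positive slope. Among the maps with $z_i\neq0$, take the one that is largest for large $x$. Its term is unbounded and dominates all the others as $x\to+\infty$.

Suppose that $a^N\to a$ as $N\to\infty$ along a sequence of integers. We claim that for every $F\in L^1(\mathbb{R})$ and every nonzero $z\in\mathbb{Z}^n$,
\begin{equation*}
\int F(x)\exp\Big(2\pi\sqrt{-1}\,N\sum_iz_i\gamma(a_i^Nx)\Big)dx\to0. \tag{2.10}
\end{equation*}
The phases $\sum_iz_i\,\gamma\circ a_i^N$ converge to $\Gamma$ in $C^2$ on compact sets. If $F$ is smooth and has compact support disjoint from the zeros of $\Gamma'$, one integration by parts shows that the integral is $O(1/N)$. Such $F$ are dense in $L^1$, since the zeros of $\Gamma'$ are isolated. This proves (2.10). By Weyl's criterion, for $F\geq0$ the image of $F\,dx$ under the map $x\mapsto(N\gamma(a_i^Nx))_{i\leq n}$ converges weakly on $(\mathbb{R}/\mathbb{Z})^n$ to Haar measure multiplied by $\int F$.

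Now take $b\in\mathcal{S}$, a number $q\in(0,1/2)$, and a bounded interval $H$ containing $E_1,\dots,E_n$. With $\{\cdot\}$ denoting the fractional part, put
\begin{equation*}
b_N(t)=
\begin{cases}
1, & t\in H,\ \{N\gamma(t)\}\in[0,q),\\
-1, & t\in H,\ \{N\gamma(t)\}\in[q,2q),\\
b(t), & \text{otherwise.}
\end{cases}
\end{equation*}
Equidistribution for the identity map alone gives $\limsup\int|b_N-b|\leq4q|H|$. If $a^N\to a$ in $T$, then $e_{a^N}\to e_a$ in $L^1$, and equidistribution gives
\begin{equation*}
\liminf\Phi(b_N,a^N)\geq q^n\int e_a>0.
\end{equation*}
Since $T$ is compact, $b_N\in O$ for all large $N$. As $q$ is arbitrary, $O$ is dense. Fact 3 is proved.

\bigskip

\textbf{Proposition 2.1.} \textit{Let $u$ and $\rho\geq0$ be locally integrable real functions on $\mathbb{R}$, and let $k\geq1$. Assume that}
\begin{equation*}
|\Delta_k(u,I)|\leq C\int_I\rho\qquad\text{\textit{for all compact intervals }}I. \tag{2.11}
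\end{equation*}
\textit{For each $\delta>0$ there are disjoint Borel sets $S_\pm$ with $|S_+\cup S_-|<\delta$ and the following property. Let $\tau$ be any function equal to $u\pm\rho$ almost everywhere on $S_\pm$. If $g\in C[0,1]$, $f\in\mathcal{N}(\tau)$ and $|g-f|\leq\varepsilon$ almost everywhere on $[0,1]$, then}
\begin{equation*}
|\Delta_k(g,J)|\leq\max(2^k,C)\,\varepsilon|J|\qquad\text{\textit{for all intervals }}J\subset[0,1]. \tag{2.12}
\end{equation*}
\textit{In particular, $\mathcal{R}(\tau)\subset\mathcal{P}_{k-1}$.}

\bigskip

\textbf{Proof.} Let $\mathcal{E}$ consist of the bounded open intervals with rational endpoints, together with the sets $\{t\in J_0:u(t)\in J_1,\ \rho(t)\in J_2\}$, where $J_0,J_1,J_2$ are such intervals. Take $S_\pm$ from Fact 3.

After collecting terms, $f=c_0+\sum_{i=1}^nc_i\,\tau\circ a_i$ with distinct nonconstant affine maps $a_i$. Put $r=g-c_0-\sum_ic_i\,u\circ a_i$. We claim that
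\begin{equation*}
|r(x)|+\sum_{i=1}^n|c_i|\,\rho(a_ix)\leq\varepsilon\qquad\text{for almost all }x\in(0,1). \tag{2.13}
\end{equation*}
There are countably many sets of the form $E_0\cap\bigcap_ia_i^{-1}(E_i)$ with $E_0,\dots,E_n\in\mathcal{E}$. Discard from $(0,1)$ all those of measure zero, and let $x$ be a remaining point. Given $\eta>0$, choose in $\mathcal{E}$ an interval $E_0\subset(0,1)$ containing $x$ on which $g$ varies by less than $\eta$. Choose also sets $E_i\in\mathcal{E}$ containing $a_ix$ on which $u$ and $\rho$ vary by less than $\eta$. Then $E_0\cap\bigcap_ia_i^{-1}(E_i)$ has positive measure.

Take signs $s,s_1,\dots,s_n$ with $r(x)=s|r(x)|$ and $c_is_i=-s|c_i|$. By Fact 3 there is $y\in E_0$ such that $|g(y)-f(y)|\leq\varepsilon$ and, for all $i$,
\begin{equation*}
a_iy\in E_i,\qquad\tau(a_iy)=u(a_iy)+s_i\rho(a_iy).
\end{equation*}
Then $g(y)-f(y)=r(y)+s\sum_i|c_i|\rho(a_iy)$. This number differs from $s$ times the left side of (2.13) by at most $\eta(1+2\sum_i|c_i|)$. Letting $\eta\to0$ proves (2.13).

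Condition (2.11) is preserved when $u$ and $\rho$ are composed with a nonconstant affine map, since a reflection only multiplies $\Delta_k$ by $(-1)^k$. Hence
\begin{equation*}
|\Delta_k(g,J)|\leq2^k\int_J|r|+C\sum_{i=1}^n|c_i|\int_J\rho\circ a_i.
\end{equation*}
Together with (2.13), this gives (2.12) and proves the proposition.

\bigskip

\textbf{Proof of Theorem 2.2.} If $\tau$ lies in the band, then $\alpha\leq\tau_\ast\leq\tau^\ast\leq\beta$ by semicontinuity. Suppose that $\mathcal{P}_j\not\subset\mathcal{R}(\tau)$ for some $j\geq1$. Theorem 2.1 gives
\begin{equation*}
|\Delta_j(\tau^\ast,I)|\leq C\int_I\omega_\tau\leq C\int_I(\beta-\alpha)
\end{equation*}
for all $I$, so the order of the band is at most $j$. This proves (a). It also shows that $\tau$ is a TW function if the order is infinite.

Let the order be a finite number $k$. Then Proposition 2.1 applies to $u=(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/2$. Together with (a), it proves (b). In particular, the band contains a Borel function which is not a TW function.

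It remains to prove (c). By (2.12) there is $\varepsilon_0>0$, independent of $\delta$, such that no network built from a function $\tau$ as in (b) is within $\varepsilon_0$ of $x^k$ almost everywhere on $[0,1]$. Let $F_n$ be the set of measurable $\tau$ in the band for which
\begin{equation*}
\Big|x^k-c_0-\sum_{i=1}^nc_i\,\tau(w_ix-\theta_i)\Big|\leq\varepsilon_0\quad\text{almost everywhere on }[0,1]
\end{equation*}
for some parameters with $|c_i|\leq n$, $|\theta_i|\leq n$ and $1/n\leq|w_i|\leq n$. These parameters form a compact set. The network depends continuously, in $L^1[0,1]$, on the parameters and on $\tau$. Hence $F_n$ is closed.

By (b), every $\tau$ can be moved out of $F_n$ by a change within the band on a set of arbitrarily small measure. Since the band is locally bounded, such a change is small in $L^1_{loc}$. So $F_n$ is nowhere dense. If $\tau\notin\bigcup_nF_n$, then $x^k\notin\mathcal{R}(\tau)$, and Theorem 2.1 and (a) give $\mathcal{R}(\tau)=\mathcal{P}_{k-1}$. Theorem 2.2 is proved.

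\bigskip

Note that (2.12) ignores null sets. Thus the failure of approximation in Theorem 2.2 also occurs in the essential supremum norm used in \cite{Leshno}. For a single activation function, we obtain the following description of stable universality.

\bigskip

\textbf{Theorem 2.3.} \textit{For a locally bounded function $\sigma$, the following are equivalent.}

(a) \textit{Inequality} (1.2) \textit{holds for no $n\geq2$ and $C$.}

(b) \textit{Every $\tau$ with $|\tau-\sigma|\leq M\omega_\sigma$ for some constant $M$ is a TW function.}

(c) \textit{Every $\tau$ with $\tau^\ast=\sigma^\ast$ and $\tau_\ast=\sigma_\ast$ is a TW function.}

\noindent\textit{If $\sigma$ is measurable, they are also equivalent to the following.}

(d) \textit{For some $\varepsilon>0$, every measurable $\tau$ with $|\tau-\sigma|\leq\varepsilon\omega_\sigma$ and $|\{\tau\neq\sigma\}|<\varepsilon$ is a TW function.}

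\bigskip

\textbf{Proof.} By (2.1), the band $(\sigma_\ast-M\omega_\sigma,\ \sigma^\ast+M\omega_\sigma)$ has the same order as $(\sigma_\ast,\sigma^\ast)$. So (a) implies (b) by Theorem 2.2. Clearly (b) implies (c) and (d).

Suppose that (a) fails. Take the sets $S_\pm$ of Theorem 2.2(b) for the band $(\sigma_\ast,\sigma^\ast)$. Choose a countable set $Z$ such that the graph of $\sigma|_Z$ is dense in the graph of $\sigma$. Put $\tau=\sigma^\ast$ on $S_+\setminus Z$, $\tau=\sigma_\ast$ on $S_-\setminus Z$, and $\tau=\sigma$ elsewhere. Then $\tau$ is not a TW function. It lies in the band and agrees with $\sigma$ on $Z$, so $\tau^\ast=\sigma^\ast$ and $\tau_\ast=\sigma_\ast$. Thus (c) fails.

If $\sigma$ is also measurable, apply Proposition 2.1 with $u=\sigma$, $\rho=\varepsilon\omega_\sigma$ and $\delta=\varepsilon$. The function $\sigma+\rho(1_{S_+}-1_{S_-})$ shows that (d) fails. This proves the theorem.

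\bigskip

\textbf{Remark.} Unstable TW functions do exist. For $\sigma=\tanh+1_{\mathbb{Q}}$, the network $\sigma(t+1)-\sigma(t)$ is continuous and is not a polynomial, so $\sigma$ is a TW function. However, $\sigma$ is bounded and $\omega_\sigma=1$, so (1.2) holds with $n=2$.

\bigskip

Let us apply these results to perturbations of the usual activation functions. We begin with bounded perturbations.

\bigskip

\textbf{Corollary 2.1.} \textit{Let $u$ be locally Riemann integrable. Every bounded perturbation of $u$ is a TW function if and only if}
\begin{equation*}
\sup_I\frac{|\Delta_k(u,I)|}{|I|}=\infty\qquad\text{\textit{for every }}k\geq1.
\end{equation*}
\textit{If this supremum is finite for some $k$, then for each $\varepsilon>0$ there are disjoint Borel sets $S_\pm$ of total measure less than $\varepsilon$ such that $\tau=u+\varepsilon(1_{S_+}-1_{S_-})$ satisfies $\mathcal{R}(\tau)\subset\mathcal{P}_{k-1}$.}

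\bigskip

\textbf{Proof.} Since $u_\ast=u=u^\ast$ almost everywhere, the displayed condition says that the bands $(u_\ast-M,u^\ast+M)$, $M>0$, have infinite order. If it holds, apply Theorem 2.2. If it fails, apply Proposition 2.1 with $\rho=\delta=\varepsilon$.

\bigskip

For bounded $u$ we may take $k=1$. This gives the perturbation of $\tanh$ announced in the Introduction.

Logarithmic growth is a borderline case. All bounded perturbations of $u(t)=\log^s(2+|t|)$, $s>0$, are TW functions if and only if $s>1$. Indeed, for $s\leq1$ the function $u$ has bounded mean oscillation, so $|\Delta_1(u,I)|\leq C|I|$. For $s>1$, the functions $(u(Rx)-u(R))/(s\log^{s-1}R)$ converge to $\log x$ uniformly on $[1,2]$ as $R\to\infty$. Choosing $J\subset[1,2]$ with $\Delta_k(\log,J)\neq0$, we see that $|\Delta_k(u,RJ)|/R\to\infty$.

Relative errors behave differently. For any locally integrable $u$, condition (2.11) holds with $k=1$ and $\rho=\varepsilon|u|$. So every such activation function loses universality after multiplication by $1\pm\varepsilon$ on suitable sets of arbitrarily small measure.

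Our next corollary concerns $t_+^m$, which is the Heaviside function for $m=0$ and the ReLU function for $m=1$.

\bigskip

\textbf{Corollary 2.2.} \textit{Let $m\geq0$ be an integer and let $\rho\geq0$ be continuous. Every function $\tau$ with $|\tau(t)-t_+^m|\leq\rho(t)$ on $\mathbb{R}$ is a TW function if and only if}
\begin{equation*}
\inf_{R>0}\ \frac{1}{R^{m+1}}\int_{-R}^{R}\rho(t)\,dt=0. \tag{2.14}
\end{equation*}

\bigskip

\textbf{Proof.} Put $u(t)=t_+^m$. Suppose that some such $\tau$ is not a TW function. Then the band $(u_\ast-\rho,u^\ast+\rho)$ has finite order $k$, and so (2.11) holds. There is an interval $J\subset[-1,1]$ with $\Delta_k(u,J)\neq0$. Since $\Delta_k(u,RJ)=R^{m+1}\Delta_k(u,J)$, the infimum in (2.14) is positive.

Conversely, let the infimum be positive and put $k=m+1$. If $0$ is not an interior point of $I$, then $\Delta_k(u,I)=0$. Otherwise, let $R$ be the distance from $0$ to the nearer end of $I$. We have $\Delta_k(u,I)=\Delta_k(u-t^m,I)$, and one of the functions $u$, $u-t^m$ vanishes on $I\setminus[-R,R]$. Hence
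\begin{equation*}
|\Delta_k(u,I)|\leq2^kR^{m+1}\leq C\int_{-R}^R\rho\leq C\int_I\rho.
\end{equation*}
By Proposition 2.1, some $\tau=u+\rho(1_{S_+}-1_{S_-})$ is not a TW function. This proves the corollary.

\bigskip

The bounded sigmoidal functions of \cite{Jones,CCL} and the higher order sigmoidal functions of \cite{MM} correspond to the special case $\rho(t)=o(|t|^m)$ as $|t|\to\infty$.

Finally, we return to inputs from a topological space. Call $\sigma$ \textit{universal} for $\mathcal{A}(X)$ if the networks (1.1) approximate every $g\in C(X)$ uniformly on every compact subset of $X$.

\bigskip

\textbf{Theorem 2.4.} \textit{For a locally bounded function $\sigma$, the following are equivalent.}

(a) \textit{$\sigma$ is not an $\mathcal{I}$-polynomial for any generalized integral $\mathcal{I}$.}

(b) \textit{$\sigma$ is universal for every family $\mathcal{A}(X)$ with the $D$-property, on every topological space $X$.}

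(c) \textit{$\sigma$ is universal for the family of continuous linear functionals on some nonzero Hausdorff locally convex space.}

\noindent\textit{These conditions hold whenever} (1.2) \textit{holds for no $n\geq2$ and $C$.}

\bigskip

\textbf{Proof.} By Theorem 2.1, condition (a) means that $\sigma$ is a TW function. It therefore implies (b), by the theorem of \cite{Ism1} quoted in the Introduction. Taking $X=\mathbb{R}$ shows that (b) implies (c).

Assume (c). Choose a vector $e$ and a continuous linear functional $f_0$ with $f_0(e)=1$. On the compact set $\{te:0\leq t\leq1\}$, each network (1.1) is an element of $\mathcal{N}(\sigma)$ in the variable $t$. For $v\in C(\mathbb{R})$, the function $v\circ f_0$ equals $v(t)$ on this set. Hence $\mathcal{R}(\sigma)=C[0,1]$, which gives (a). The last assertion follows from Theorem 2.3.

\end{document}
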